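# When is FISTA just ISTA on a faster clock?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Worst-case bounds suggest that $n$ steps of FISTA with parameters $(\tau_n)$ are worth $s_n=\tau_1+\dots+\tau_n$ steps of the proximal gradient method (ISTA). We ask whether this is true of the iterates themselves. The answer is decided by $\kappa=\limsup\tau_n^2/s_n\in[0,1]$.

If $\kappa<1$ and minimizers exist, then every FISTA sequence is an almost-orbit of ISTA, and FISTA converges strongly from all starting points if and only if ISTA does. For every parameter sequence with $\kappa=1$, there is a problem on which ISTA always converges strongly but FISTA does not. For the Beck–Teboulle parameters, the objective can be a norm. When there are no minimizers, the two methods agree to first order on every problem exactly when $\kappa=0$.

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space, with scalar product $\langle\cdot\mid\cdot\rangle$ and norm $\|\cdot\|$. Our standing hypotheses are those of Bauschke, Bui, and Wang [6].

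**Assumption 1.1.**

- **(A1)** $f\colon\mathcal H\to\mathbb R$ is convex and has a $\beta$-Lipschitz gradient, where $\beta>0$.
- **(A2)** $g\colon\mathcal H\to\left]-\infty,+\infty\right]$ is proper, convex, and lower semicontinuous.
- **(A3)** $0<\gamma\le1/\beta$.
- **(A4)** $1\le\tau_n\le\tau_{n+1}$ and $\tau_{n+1}^2-\tau_{n+1}\le\tau_n^2$ for every $n\ge1$.

Write
$$\boxed{h:=f+g,\qquad T:=\operatorname{Prox}_{\gamma g}\circ(\operatorname{Id}-\gamma\nabla f),\qquad s_n:=\sum_{k=1}^n\tau_k,\qquad\kappa:=\limsup_n\frac{\tau_n^2}{s_n}.}$$
ISTA minimizes $h$ by iterating $T$. FISTA [9] adds an extrapolation step.

**Algorithm 1.2 (FISTA).** Given $y_1=x_0\in\mathcal H$, compute for $n=1,2,\dots$
$$x_n:=Ty_n,\qquad y_{n+1}:=x_n+\frac{\tau_n-1}{\tau_{n+1}}(x_n-x_{n-1}).$$

Condition (A4) describes a family of methods. It ranges from ISTA, where $\tau_n\equiv1$ and $\kappa=0$, to the Beck–Teboulle method, where $\tau_1=1$, $\tau_{n+1}^2-\tau_{n+1}=\tau_n^2$, and $\kappa=1$. The Chambolle–Dossal choice [13], $\tau_n=(n+\rho-1)/\rho$ with $\rho\ge2$, has $\kappa=2/\rho$.

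It is shown in [6] that members of this family share several properties of ISTA. For instance, if $(\tau_n)$ is bounded, then $\|x_n\|\to+\infty$ when $\operatorname{Argmin}h=\varnothing$, and $(x_n)$ converges strongly when $\operatorname{Argmin}h$ has an interior point. This suggests the following question.

*For which parameter sequences does FISTA follow the trajectories of ISTA, with or without minimizers, and so inherit their behaviour?*

The best results known to us treat particular classes of problems. Weak convergence for the Beck–Teboulle parameters was proved in [10, 16]. Convergence is strong for affinely constrained quadratics [4]. For the continuous-time model with damping $\alpha/t$, $\alpha>3$, it is strong if the objective is even or the solution set has an interior point [3]. Bauschke and Tung [8] recently showed that FISTA may converge only weakly. In their example ISTA fails as well, so it does not tell whether acceleration can be the cause of the failure. Divergence on smooth objectives that are unbounded below is studied in [19].

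Our **main results** are as follows.

- Theorem 5.2 needs no minimizers. If there are none and $\kappa=0$, then $\|x_n-T^{\lfloor s_n\rfloor}x_0\|=o(\|x_n\|)$ for $x_0\in\operatorname{dom}h$. This can fail whenever $\kappa>0$.
- Theorem 5.5 shows that, if minimizers exist and $\kappa<1$, then FISTA is an *almost-orbit* of ISTA:
$$\lim_{m\to\infty}\ \sup_{n\ge m}\big\|x_n-T^{\lfloor s_n-s_m\rfloor}x_m\big\|=0.\tag{1.1}$$
- Theorem 5.6 shows that, for $\kappa<1$, strong convergence from all starting points is a property of $h$ alone. It does not depend on the parameters, the step size, or the splitting $h=f+g$.
- Theorems 6.1 and 6.3 show that every sequence with $\kappa=1$ can destroy strong convergence, and that the Beck–Teboulle sequence can do so when $h$ is a norm.

We believe these results are new. Almost-orbits were introduced by Miyadera and Kobayasi [17]. Güler [15] compared the proximal point algorithm with the subgradient flow, and Contreras and Peypouquet [14] treated forward-backward steps of vanishing size. Error bounds that are uniform in time are known for the implicit Euler scheme [18]. These works concern methods without inertia. Attouch, Boţ, and Nguyen [1] *construct* inertial systems by rescaling time in the gradient flow and averaging, and Lemma 3.2 owes its point of view to them.

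One **by-product** concerns rates. Attouch and Cabot [2] obtained $\sum\tau_n(h(x_n)-\min h)<+\infty$ and $h(x_n)-\min h=o(1/s_n)$ under the condition
$$(\exists\,\delta<1)(\forall n\ge1)\qquad\tau_{n+1}^2-\tau_n^2\le\delta\tau_{n+1}.\tag{1.2}$$
We replace (1.2) by the weaker condition $\kappa<1$, which is also necessary for the summability (Corollary 6.2).

Sections 2–4 provide the tools. Section 5 contains the positive results, Section 6 the counterexamples, and Section 7 some questions. Unexplained notation is that of [7]. The words "increasing" and "decreasing" are meant in the weak sense, and $s_0=0$.

## 2 Auxiliary results

Set $\varphi:=\gamma(h-\inf h)$ if $\inf h>-\infty$, and $\varphi:=\gamma h$ otherwise. We compare both algorithms with the subgradient flow of $\varphi$.

**Fact 2.1** (see [11, Chapter III]). *There is a semigroup $(\Phi_t)_{t\ge0}$ of nonexpansive self-maps of $\operatorname{dom}h$ such that $w(t):=\Phi_ta$ is the locally absolutely continuous solution of $\dot w\in-\partial\varphi(w)$, $w(0)=a$. Moreover, $\varphi(w(r))-\varphi(w(t))=\int_r^t\|\dot w\|^2$ for $0\le r\le t$.*

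By Cauchy–Schwarz and the subgradient inequality, for $0\le r\le t$ and $q\in\operatorname{dom}h$,
$$\|w(t)-w(r)\|^2\le(t-r)\big(\varphi(w(r))-\varphi(w(t))\big),\tag{2.1}$$
$$\tfrac12\|w(t)-q\|^2-\tfrac12\|w(r)-q\|^2\le\int_r^t\big(\varphi(q)-\varphi(w)\big)\le(t-r)\big(\varphi(q)-\varphi(w(t))\big).\tag{2.2}$$
In particular, $\varphi(w(t))\downarrow\inf\varphi$. If $z\in\operatorname{Argmin}h$, then $\|w(t)-z\|$ decreases and
$$Q(a):=\int_0^{\infty}\varphi(\Phi_ta)\,dt\le\tfrac12\|a-z\|^2.\tag{2.3}$$

We also need a standard sharpening of [9, Lemma 2.3].

**Lemma 2.2.** *Let $x=Ty$ and $\xi:=y-x-\gamma(\nabla f(y)-\nabla f(x))$. Then $\xi\in\partial\varphi(x)$ and, for every $q\in\mathcal H$,*
$$\varphi(x)+\tfrac12\|x-q\|^2+\tfrac12\|\xi\|^2\le\varphi(q)+\tfrac12\|y-q\|^2.$$

*Proof.* See Appendix A. ∎

## 3 One-step results

A *run* is a sequence $(x_n,u_n)_{n\ge0}$ with $x_0\in\operatorname{dom}h$, $u_0\in\mathcal H$, and, for $n\ge1$,
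$$y_n=\Big(1-\frac1{\tau_n}\Big)x_{n-1}+\frac{u_{n-1}}{\tau_n},\qquad x_n=Ty_n=\Big(1-\frac1{\tau_n}\Big)x_{n-1}+\frac{u_n}{\tau_n}.\tag{3.1}$$
The last equality defines $u_n$. Algorithm 1.2 is the recursion (3.1) with $u_0=x_0$.

For $m\ge1$, the *tail* $(x_{m+n},u_{m+n})_{n\ge0}$ is a run for the parameters $(\tau_{m+n})_{n\ge1}$, even if $x_0\notin\operatorname{dom}h$. These parameters satisfy (A4) and have the same $\kappa$.

Fix a run, put $\tau_0:=\tau_1$, and let $\xi_n$ be the vector of Lemma 2.2 for $y=y_n$. Set $e_0:=\frac12\|y_1-x_0\|^2$ and, for $n\ge1$,
$$e_n:=\tfrac12\|x_n-x_{n-1}\|^2,\qquad d_n:=\tau_{n-1}^2+\tau_n-\tau_n^2\in[0,\tau_n].$$
For $n\ge0$, set
$$\mu_n:=\varphi(x_n),\quad\sigma_n:=\mu_n+e_n,\quad E_n(q):=\tau_n^2\mu_n+\tfrac12\|u_n-q\|^2,\quad W_n:=E_n(x_n).$$
Note that $W_0=\tau_1^2\sigma_0$ and that, for $n\ge1$,
$$\tfrac12\|u_n-x_{n-1}\|^2=\tau_n^2e_n,\qquad\tfrac12\|u_n-x_n\|^2=(\tau_n-1)^2e_n.\tag{3.2}$$

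Apart from the term $\xi_n$, the next lemma is the usual energy estimate; see [2, 6, 9].

**Lemma 3.1 (one FISTA step).** *Let $n\ge1$ and $q\in\operatorname{dom}h$. Then:*

1. $\frac12\|u_n-q\|^2+\frac12\tau_n^2\|\xi_n\|^2\le\frac12\|u_{n-1}-q\|^2+\tau_n^2(\mu_{n-1}-\mu_n)+\tau_n(\varphi(q)-\mu_{n-1})$.
2. $E_n(q)+d_n\mu_{n-1}+\frac12\tau_n^2\|\xi_n\|^2\le E_{n-1}(q)+\tau_n\varphi(q)$.
3. $\frac12\|u_n-x_n\|^2+(2\tau_n-1)e_n\le\frac12\|u_{n-1}-x_{n-1}\|^2+\tau_n^2(\mu_{n-1}-\mu_n)$.
4. $\sigma_n\le\sigma_{n-1}$.

*Proof.* (1): Apply Lemma 2.2 to $y_n$ and the point $(1-1/\tau_n)x_{n-1}+q/\tau_n$, use the convexity of $\varphi$, and multiply by $\tau_n^2$.

(2): This is a rearrangement of (1).

(3): Take $q=x_{n-1}$ in (1) and use (3.2).

(4): The left side of (3) equals $\tau_n^2e_n$, and $\frac12\|u_{n-1}-x_{n-1}\|^2\le\tau_n^2e_{n-1}$. ∎

**Lemma 3.2 (one step against the flow).** *Let $\lambda\in\left]0,1\right]$ and $w_n:=\Phi_{\lambda s_n}x_0$. Then, for $n\ge1$,*
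$$\begin{aligned}&\tfrac12\|u_n-w_n\|^2+\tfrac12\tau_n^2\|\xi_n\|^2+(1-\lambda)\tau_n\big(\mu_{n-1}-\varphi(w_n)\big)\\&\qquad\le\tfrac12\|u_{n-1}-w_{n-1}\|^2+\tau_n^2(\mu_{n-1}-\mu_n)+\|u_{n-1}-x_{n-1}\|\,\|w_n-w_{n-1}\|.\end{aligned}$$

*Proof.* The difference $\frac12\|u_{n-1}-w_n\|^2-\frac12\|u_{n-1}-w_{n-1}\|^2$ equals
$$\tfrac12\|x_{n-1}-w_n\|^2-\tfrac12\|x_{n-1}-w_{n-1}\|^2-\langle u_{n-1}-x_{n-1}\mid w_n-w_{n-1}\rangle.$$
By (2.2), the first two terms add up to at most $\lambda\tau_n(\mu_{n-1}-\varphi(w_n))$. Now add Lemma 3.1(1) with $q=w_n$. ∎

Using an iterate as the comparison point $q$ is a familiar device in last-iterate analysis (see, e.g., [20]). The next lemma shows that one can pass from one such point to a later one at no cost.

**Lemma 3.3 (change of comparison point).** *Suppose that $\inf h>-\infty$ and $0\le m<n$. Then*
$$W_n+\tau_ne_n\le W_m+(s_n-s_m)\max\{\mu_m,\mu_{n-1}\}.$$

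*Proof.* The function $\ell:=\|\cdot-x_{n-1}\|^2-\|\cdot-x_m\|^2$ is affine. We claim that $\ell(u_k)\le0$ for some $k\in\{m,\dots,n-1\}$. This is clear if $m=n-1$. If $m<n-1$ and the claim failed, then $\ell(x_m)\ge0$ and (3.1) would give $\ell(x_{n-1})>0$, which is impossible.

For this $k$ we have $E_k(x_{n-1})\le E_k(x_m)$. Since $\varphi\ge0$, (3.2) and Lemma 3.1(2) yield
$$\begin{aligned}W_n+\tau_ne_n\le E_n(x_{n-1})&\le E_k(x_{n-1})+(s_n-s_k)\mu_{n-1}\\&\le E_m(x_m)+(s_k-s_m)\mu_m+(s_n-s_k)\mu_{n-1}.\qquad∎\end{aligned}$$

## 4 The parameter sequence

Set
$$D_n:=\sum_{k=1}^nd_k=s_n-\tau_n^2+\tau_1^2,\qquad t_0:=0,\qquad t_n:=\Big(1-\frac1{\tau_n}\Big)t_{n-1}+\frac{s_n}{\tau_n}.$$

**Lemma 4.1.** *For $n\ge1$, we have:*

1. *$\tau_{n+1}\le\tau_n+1\le2\tau_n$ and $s_{n+1}\le3s_n$. Moreover, $\sum_k1/\tau_k=+\infty$.*
2. *$\tau_n^2\le s_n+\tau_1^2$. Hence $\kappa\le1$ and $\tau_n/s_n\to0$.*
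3. *If $\kappa<1$, then $c:=\inf_{k\ge1}D_k/s_k\in\left]0,1\right]$.*
4. *$-\tau_1^2\le2t_n-s_n\le D_n+\tau_n$.*

*Proof.* See Appendix B. ∎

**Example 4.2.** We have $\kappa=0$ if $(\tau_n)$ is bounded, or if $\tau_n$ is of exact order $n^\theta$ with $0<\theta<1$. Summing (1.2) shows that it implies $\kappa\le\delta$. A sequence that alternates between the smallest and the largest value of $\tau_{n+1}$ allowed by (A4) violates (1.2), yet has $\kappa=1/2$.

## 5 FISTA versus ISTA

For a run, and with $w_n$ as in Lemma 3.2, define
$$A_n:=\tfrac12\|u_0-x_0\|^2+\sum_{k=1}^n\tau_k^2(\mu_{k-1}-\mu_k),\qquad B_n:=\sum_{k=1}^n\tau_k^2\big(\varphi(w_{k-1})-\varphi(w_k)\big).$$
Summation by parts and Lemma 3.1(3) give, respectively,
$$A_n=W_0+\sum_{k=1}^n(\tau_k^2-\tau_{k-1}^2)\mu_{k-1}-\tau_n^2\mu_n,\qquad\text{where }\tau_k^2-\tau_{k-1}^2=\tau_k-d_k,\tag{5.1}$$
$$\tfrac12\|u_n-x_n\|^2+\sum_{k=1}^n(2\tau_k-1)e_k\le A_n.\tag{5.2}$$

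**Proposition 5.1.** *Every run satisfies*
$$\tfrac12\|u_n-w_n\|^2+\sum_{k=1}^n\Big(\tfrac12\tau_k^2\|\xi_k\|^2+(1-\lambda)\tau_k\big(\mu_{k-1}-\varphi(w_k)\big)\Big)\le A_n+\sqrt{\lambda(A_n+2A_0)B_n}.\tag{5.3}$$
*In particular, for $\lambda=1$,*
$$\|x_n-\Phi_{s_n}x_0\|^2\le8A_n+4\sqrt{(A_n+2A_0)B_n}.\tag{5.4}$$

*Proof.* By (3.2), (5.2), and (2.1),
$$\sum_{k=1}^n\frac{\|u_{k-1}-x_{k-1}\|^2}{\tau_k}\le2A_0+A_n,\qquad\sum_{k=1}^n\tau_k\|w_k-w_{k-1}\|^2\le\lambda B_n.$$
Summing Lemma 3.2 and applying Cauchy–Schwarz gives (5.3). For (5.4), use (5.2) and $\|x_n-w_n\|^2\le2\|u_n-w_n\|^2+2\|u_n-x_n\|^2$. ∎

For ISTA we have $u_k=x_k$, so Lemma 3.2 with $\lambda=1$ sums to $\frac12\|T^na-\Phi_na\|^2\le\varphi(a)-\varphi(T^na)$. If $\inf h>-\infty$, this and (2.1) yield
$$(\forall a\in\operatorname{dom}h)(\forall t\ge0)\qquad\|T^{\lfloor t\rfloor}a-\Phi_ta\|\le(1+\sqrt2)\sqrt{\varphi(a)}.\tag{5.5}$$

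The first main result does not require minimizers.

**Theorem 5.2.** *Let $(x_n)$ be generated by Algorithm 1.2 from $x_0\in\operatorname{dom}h$.*

1. *If $\inf h>-\infty$, then $\|x_n-T^{\lfloor s_n\rfloor}x_0\|\le6\tau_n\sqrt{\gamma(h(x_0)-\inf h)}$. Thus, for bounded $(\tau_n)$, the two sequences stay at a bounded distance even when both are unbounded.*
2. *If $\operatorname{Argmin}h=\varnothing$ and $\kappa=0$, then $\|x_n-T^{\lfloor s_n\rfloor}x_0\|=o(\|x_n\|)$.*
3. *If $\kappa>0$, then the conclusion of (2) fails for a linear function on $\mathbb R$.*

*Proof.* Take $\lambda=1$, and note that $A_0=e_0=0$.

(1): We have $0\le\mu_k\le\sigma_k\le\sigma_0=\mu_0$, so (5.1) gives $A_n\le\tau_n^2\mu_0$. Also $B_n\le\tau_n^2\mu_0$. Now use (5.4), (5.5), and $\sqrt{12}+1+\sqrt2<6$.

(2): Put $r_n:=\|w_n-x_0\|$ and $R_n:=\max_{k\le n}\|x_k-x_0\|$. A weak sequential cluster point of $(w_n)$ would minimize $h$, so $r_n\to+\infty$. By (2.2) with $q=w_n$, we have $r_k\le2r_n$ for $k\le n$.

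Fix $\varepsilon\in\left]0,1/6\right]$. Since $\kappa=0$, there is $M\ge0$ with $\tau_k^2\le\varepsilon s_{k-1}+M$ for all $k\ge1$. Since $\varphi$ has a continuous affine minorant, there is $L\ge0$ with $\varphi(x_0)-\varphi\le L(1+\|\cdot-x_0\|)$.

Fix $n$, and let $q$ minimize $\varphi$ over $\{x_0,\dots,x_n\}$. Adding a constant to $\varphi$ changes neither $A_n$ nor Lemma 3.1(1). To bound $A_n$, we may therefore assume that $\varphi(q)=0$, so that $\sigma_k\ge\mu_k\ge0$ for $k\le n$. Summing Lemma 3.1(1) gives $\sum_{k=1}^n\tau_k\mu_{k-1}\le A_n+\frac12R_n^2$, and (5.2) gives $\sum_{k=1}^n\tau_ke_{k-1}\le2A_n$. Since $(\sigma_k)$ decreases, (5.1) and Abel summation yield
$$\begin{aligned}A_n&\le\tau_1^2\sigma_0+\sum_{k=1}^n(\tau_k^2-\tau_{k-1}^2)\sigma_{k-1}\le M\sigma_0+\varepsilon\sum_{k=1}^n\tau_k\sigma_{k-1}\\&\le ML(1+R_n)+3\varepsilon A_n+\tfrac\varepsilon2R_n^2.\end{aligned}$$
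Hence $A_n\le\varepsilon R_n^2+2ML(1+R_n)$. Next, by (2.2) with $q=w_n$,
$$\sum_{k=1}^ns_{k-1}\big(\varphi(w_{k-1})-\varphi(w_k)\big)=\sum_{k=1}^n\tau_k\big(\varphi(w_k)-\varphi(w_n)\big)\le\tfrac12r_n^2.$$
Hence $B_n\le\varepsilon r_n^2+ML(1+r_n)$.

As $\varepsilon$ is arbitrary, (5.4) shows that $\delta_n:=\max_{k\le n}\|x_k-w_k\|=o(R_n+r_n)$. Since $R_n\le2r_n+\delta_n$, we obtain $\delta_n=o(r_n)$, and so $\|x_n\|\sim r_n$. The case $\tau_n\equiv1$ of this estimate reads $\|T^Nx_0-\Phi_Nx_0\|=o(\|\Phi_Nx_0-x_0\|)$. The conclusion follows because $\|w_n-\Phi_{\lfloor s_n\rfloor}x_0\|\le\max_{t\le1}\|\Phi_tx_0-x_0\|$.

(3): Take $f(x)=-x$, $g=0$, $\gamma=1$, and $x_0=0$. Then $T^Nx_0=N$, $u_n=s_n$, and $x_n=t_n\in\left]0,s_n\right]$. Lemma 4.1(4) gives $s_n-t_n\ge(\tau_n^2-\tau_n-\tau_1^2)/2$. Thus $\limsup(\lfloor s_n\rfloor-x_n)/x_n\ge\kappa/2$. ∎

In the rest of this section, $\inf h>-\infty$. For a run, set
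$$I:=\sum_{n\ge1}\tau_n\mu_{n-1},\qquad J:=\sum_{n\ge1}\big(d_n\mu_{n-1}+\tfrac12\tau_n^2\|\xi_n\|^2\big).$$
Lemma 3.1(2) controls $J$, whereas Proposition 5.1 requires control of $I$. Under (1.2), it is immediate that $I\le J/(1-\delta)$. If we only know that $\kappa<1$, then $d_n$ may vanish on long stretches, and $(\mu_n)$ need not be monotone. Lemma 3.3 bridges these stretches.

**Proposition 5.3.** *Suppose that $\kappa<1$. There is $K\ge1$, depending only on $(\tau_n)$, such that every run satisfies $I\le K(W_0+J)$.*

*Proof.* Let $c$ be as in Lemma 4.1(3). The constants $K_1,K_2\ge1$ below depend only on $c$.

Set $n_0:=0$, $n_1:=1$, and $n_{j+1}:=\min\{n\mid s_n\ge2s_{n_j}/c\}$ for $j\ge1$. Put $a_j:=s_{n_j}$ and $\mathcal N_j:=\{n_{j-1}+1,\dots,n_j\}$. For $j\ge1$,
$$a_{j+1}\le6a_j/c,\qquad\sum_{n\in\mathcal N_j}d_n\ge ca_j-a_{j-1}\ge ca_j/2.$$
Define
$$\hat\mu_n:=\max\{\mu_{n-1},\mu_n\},\quad\Lambda_j:=\sum_{n\in\mathcal N_j}d_n\hat\mu_n,\quad\nu_j:=\frac{4\Lambda_j}{ca_j},\quad\Omega_j:=\{n\in\mathcal N_j\mid\hat\mu_n\le\nu_j\},$$
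and $\nu_0:=0$. By Markov's inequality,
$$\sum_{n\in\Omega_j}d_n\ge ca_j/4.\tag{5.6}$$
In particular, no $\Omega_j$ is empty, and $\Omega_1=\{1\}$.

For $n\in\Omega_j$, let $n'$ be its predecessor in $\{0\}\cup\bigcup_i\Omega_i$. Lemma 3.3 gives
$$W_n+\tau_ne_n\le W_{n'}+(s_n-s_{n'})(\nu_{j-1}+\nu_j).$$
Fix $p\ge1$. Telescoping yields
$$\sum_{j=1}^p\sum_{n\in\Omega_j}\tau_ne_n\le W_0+\sum_{j=1}^pa_j(\nu_{j-1}+\nu_j)\le W_0+K_1\sum_{j=1}^p\Lambda_j.$$
Since $(\sigma_n)$ decreases and $d_n\le\tau_n$, it follows from (5.6) that
$$\frac c4\sum_{j=1}^pa_j\sigma_{n_j}\le\sum_{j=1}^p\sum_{n\in\Omega_j}d_n(\mu_n+e_n)\le W_0+(K_1+1)\sum_{j=1}^p\Lambda_j.$$
Using $a_1\sigma_0\le W_0$ and $a_{j+1}\le6a_j/c$, we deduce that
$$\Sigma_p:=\sum_{j=1}^pa_j\sigma_{n_{j-1}}\le K_2\Big(W_0+\sum_{j=1}^p\Lambda_j\Big).\tag{5.7}$$

Because $\xi_n\in\partial\varphi(x_n)$, we have $\hat\mu_n\le\mu_{n-1}+\|\xi_n\|\,\|x_n-x_{n-1}\|$. With $\eta:=1/(2K_2)$, this gives
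$$d_n\hat\mu_n\le d_n\mu_{n-1}+\frac{\tau_n^2\|\xi_n\|^2}{2\eta}+\eta e_n.$$
Moreover, $\sum_{n\in\mathcal N_j}e_n\le a_j\sigma_{n_{j-1}}$. Hence $\sum_{j\le p}\Lambda_j\le J/\eta+\eta\Sigma_p$, and (5.7) yields $\Sigma_p\le2K_2W_0+4K_2^2J$. Finally, $I\le\sup_p\Sigma_p$. ∎

Suppose now that $z\in\operatorname{Argmin}h$. By Lemma 3.1(2), $J\le E_0(z)<+\infty$ and $(u_n)$ is bounded. By (3.1), $(x_n)$ is bounded too. We also have
$$A_n\le W_0+I,\qquad\sum_{k\ge1}\tau_k\varphi(w_k)\le\frac{Q(x_0)}\lambda,\qquad B_n\le W_0+\frac{2Q(x_0)}\lambda.\tag{5.8}$$
The first bound follows from (5.1). The second holds because $\varphi$ decreases along the flow. The third follows from the second by summation by parts, since $\tau_{k+1}^2-\tau_k^2\le2\tau_k$.

**Proposition 5.4.** *Suppose that $\operatorname{Argmin}h\ne\varnothing$, and let $(x_n)$ be a FISTA sequence with $\sum_{n\ge1}\tau_n(h(x_n)-\min h)<+\infty$. Then $s_n\sigma_n\to0$, (1.1) holds, and*
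$$\lim_{m\to\infty}\ \sup_{n\ge m}\|x_n-\Phi_{s_n-s_m}x_m\|=0.\tag{5.9}$$

*Proof.* The tail starting at index $1$ has $I<+\infty$. By (5.2) and (5.8), $\sum\tau_n\sigma_n<+\infty$. Since $s_n\sigma_n\le s_m\sigma_n+\sum_{k>m}\tau_k\sigma_k$ for $n\ge m\ge1$, we get $s_n\sigma_n\to0$. Consequently,
$$\varepsilon_m:=4\tau_m^2\sigma_m+\sum_{k>m}\tau_k\mu_{k-1}\to0.$$
For the tail starting at $m$, the quantity $W_0+I$ is at most $\varepsilon_m$. Fix $z\in\operatorname{Argmin}h$, and apply (5.4), (5.8), and (2.3) to this tail:
$$\sup_{n\ge m}\|x_n-\Phi_{s_n-s_m}x_m\|^2\le8\varepsilon_m+4\sqrt{3\varepsilon_m\big(\varepsilon_m+\|x_m-z\|^2\big)}\to0.$$
This is (5.9), and (1.1) follows from (5.5). ∎

Here is the second main result.

**Theorem 5.5.** *Suppose that $\operatorname{Argmin}h\ne\varnothing$ and $\kappa<1$. Every sequence generated by Algorithm 1.2 satisfies:*

1. *$\sum_{n\ge1}\tau_n(h(x_n)-\min h)<+\infty$ and $h(x_n)-\min h=o(1/s_n)$.*
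2. *Properties (1.1) and (5.9) hold.*
3. *If $x_0\in\operatorname{dom}h$, then $\sup_n\|x_n-\Phi_{s_n}x_0\|^2\le K'\big(\varphi(x_0)+Q(x_0)\big)$, where $K'$ depends only on $(\tau_n)$.*

*Proof.* (1)&(2): Apply Proposition 5.3 to the tail starting at index $1$, and then use Proposition 5.4.

(3): Here $A_0=0$, and $I<+\infty$ by (1). Write $Q:=Q(x_0)$. In (5.3), substitute (5.1) for the first term on the right, and bound the square root by $\frac\lambda2A_n+\frac12B_n$. Using (5.8) and letting $n\to\infty$, we obtain
$$J\le W_0+\lambda I+\frac Q\lambda+\frac\lambda2(W_0+I)+\frac{W_0}2+\frac Q\lambda\le\frac{3\lambda}2I+2W_0+\frac{2Q}\lambda.$$
Choose $\lambda=1/(3K)$, with $K$ as in Proposition 5.3. Then $I\le3KW_0+6K^2Q+I/2$, so $I\le6KW_0+12K^2Q$. Since $W_0=\tau_1^2\varphi(x_0)$, the claim follows from (5.4) and (5.8), now used with $\lambda=1$. ∎

The third main result transfers strong convergence in both directions.

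**Theorem 5.6.** *Suppose that $\operatorname{Argmin}h\ne\varnothing$ and $\kappa<1$. Then the following are equivalent:*

1. *$(\Phi_ta)_{t\ge0}$ converges strongly for every $a\in\operatorname{dom}h$.*
2. *ISTA converges strongly from every starting point.*
3. *FISTA converges strongly from every starting point.*

*Proof.* Statement (2) is statement (3) for $\tau_n\equiv1$, so it suffices to prove (1)⇔(3).

(1)⇒(3): By (5.9), for every $\varepsilon>0$, some tail of $(x_n)$ stays within $\varepsilon$ of a strongly convergent sequence. Hence $(x_n)$ is Cauchy.

(3)⇒(1): Let $a\in\operatorname{dom}h$ and $\varepsilon>0$. By (2.3), $\varphi(\Phi_ra)+Q(\Phi_ra)\to0$ as $r\to+\infty$. By Theorem 5.5(3), there is $r$ such that FISTA started at $\Phi_ra$ satisfies $\sup_n\|x_n-\Phi_{r+s_n}a\|\le\varepsilon$. Its strong limit $z$ is a minimizer, by Theorem 5.5(1) and lower semicontinuity. Thus $\|\Phi_ta-z\|\le2\varepsilon$ for some $t$, and hence for all larger $t$. So $(\Phi_ta)$ is Cauchy. ∎

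Changing $\gamma$ only rescales time in the flow, so statement (1) depends on $h$ alone.

**Example 5.7.** If $\kappa<1$, then FISTA converges strongly in each of the following cases.

1. $h$ is even, since the flow then converges strongly [12].
2. $\operatorname{Argmin}h$ has an interior point, for the same reason [11, Chapter III]. For bounded $(\tau_n)$, this conclusion is in [6].
3. $\mathcal H=L^2[0,1]$, $\gamma=1$, $f=\frac12\operatorname{dist}_V^2$, and $g=\iota_C$, where $C$ is the nonnegative cone and $V$ is a closed affine hyperplane meeting $C$. Here ISTA is the method of alternating projections, which converges strongly for such sets [5].

## 6 The critical case

Both counterexamples have the same form. Let $\mathcal H=\ell^2$ with basis $(\mathbf e_j)_{j\ge0}$, let $f=0$, and let $\gamma=1$. Given integers $0=n_0<n_1<\cdots$ and numbers $\rho_j>0$ with $\rho_0=1$, set
$$\mathcal N_j:=\{n_{j-1}+1,\dots,n_j\},\quad\Delta_j:=s_{n_j}-s_{n_{j-1}},\quad v_j:=\rho_j\mathbf e_j,\quad G_j:=\frac{v_{j-1}-v_j}{\Delta_j}.$$
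Define $u_0:=x_0:=\mathbf e_0$ and, for $n\in\mathcal N_j$,
$$\theta_n:=\frac{s_n-s_{n_{j-1}}}{\Delta_j},\quad u_n:=(1-\theta_n)v_{j-1}+\theta_nv_j,\quad x_n:=\Big(1-\frac1{\tau_n}\Big)x_{n-1}+\frac{u_n}{\tau_n}.\tag{6.1}$$
With $y_n$ as in (3.1), we have $y_n-x_n=G_j$. Hence $(x_n)$ is the FISTA sequence for $g$ provided that
$$(\forall j\ge1)(\forall n\in\mathcal N_j)\qquad G_j\in\partial g(x_n).\tag{6.2}$$
If $(\rho_j)$ is bounded, then $(x_n)$ is bounded. Each of its coordinates tends to $0$ because $\sum1/\tau_n=+\infty$, so $x_n\rightharpoonup0$.

The idea is that, when $\kappa=1$, a constant subgradient carries $u_n$ almost to its mirror image before $x_n$ reaches the mirror. Hardly any norm is lost in passing from $v_{j-1}$ to $v_j$.

**Theorem 6.1.** *Suppose that $\kappa=1$. There is a continuous sublinear function $g\colon\ell^2\to\mathbb R_+$ such that, with $f=0$ and $\gamma=1$:*

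1. *FISTA started at $\mathbf e_0$ converges weakly, but not strongly, to the minimizer $0$.*
2. *ISTA converges strongly from every starting point.*

*Proof.* For $n\le n_j$, write $x_n=\sum_{i\le j}\omega_{n,i}v_i$. The convex weights $\omega_{n,i}$ depend on $n_1,\dots,n_j$ but not on $(\rho_i)$. Put $\ell_j:=\langle v_{j-1}-v_j\mid\cdot\rangle$. We choose $n_j$ and $\rho_j$ inductively so that
$$(\forall n\in\mathcal N_j)\qquad\ell_j(x_n)>0.\tag{6.3}$$

Suppose that $m:=n_{j-1}$ and $\rho_{j-1}$ have been chosen. Consider a candidate $n_j=N$, and put $\pi_N:=\prod_{k=m+1}^N(1-1/\tau_k)$, which tends to $0$. On $\mathcal N_j$, the sequences $\Delta_j\omega_{n,j}$ and $t_n-s_m$ obey the same affine recursion. Together with (6.1), this gives
$$\omega_{N,j}=\frac{t_N-s_m-\pi_N(t_m-s_m)}{s_N-s_m},\qquad1-\pi_N\le\omega_{N,j-1}+\omega_{N,j}\le1.$$
Let $N\to\infty$ along a sequence with $\tau_N^2/s_N\to1$. Then $D_N/s_N\to0$, so $t_N/s_N\to1/2$ by Lemma 4.1(4). Both weights therefore tend to $1/2$. We can thus fix $n_j=N$ such that:

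- (a) $\omega_{N,j}\ge1/3$ and $|\ln(\omega_{N,j-1}/\omega_{N,j})|<2^{-j}$;
- (b) $\Delta_j\ge2\tau_{m+1}$;
- (c) if $j\ge2$, then $\rho_{j-1}^2/\Delta_j\le\langle G_{j-1}\mid x_n\rangle$ for all $n\in\mathcal N_{j-1}$.

Condition (c) can be met because (6.3) holds at the previous stage. Now $\ell_j(x_N)=\rho_{j-1}^2\omega_{N,j-1}-\rho_j^2\omega_{N,j}$. Taking $\rho_j$ slightly below the value at which this vanishes, we arrange that
$$|\ln(\rho_j^2/\rho_{j-1}^2)|<2^{-j},\qquad0<\ell_j(x_{n_j})\le\frac{\rho_j^2}{2\tau_{n_j+1}}.\tag{6.4}$$

To verify (6.3), note that $\ell_j(x_m)>0$ and that $\ell_j(u_n)$ decreases on $\mathcal N_j$. If $n$ were the first index in $\mathcal N_j$ with $\ell_j(x_n)\le0$, then (6.1) would force $\ell_j(u_n)\le0$, and then $\ell_j(x_{n_j})\le0$. This contradicts (6.4), so the induction is complete.

By (6.4), $\rho_j\in[1/2,2]$. Since $\kappa=1$ forces $\tau_n\to+\infty$, (b) gives $G_j\to0$. Hence
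$$g:=\sup_{j\ge1}\langle G_j\mid\cdot\rangle$$
is continuous, sublinear, and nonnegative.

(1): By (b) at stage $i+1$, we have $\ell_i(u_{n_i+1})\le-\rho_i^2/2$. So (6.4) gives $\ell_i(x_{n_i+1})\le0$. As $\ell_i(u_n)\le0$ for all $n>n_i$, it follows that $\ell_i(x_n)\le0$ for all $n>n_i$.

Let $n\in\mathcal N_j$. Then $\langle G_i\mid x_n\rangle$ is nonpositive for $i<j$ and zero for $i>j+1$. For $i=j+1$, it is at most $\rho_j^2/\Delta_{j+1}\le\langle G_j\mid x_n\rangle$, by (c). In view of (6.3), $g(x_n)=\langle G_j\mid x_n\rangle$, which implies (6.2). Finally, $\langle x_{n_j}\mid\mathbf e_j\rangle\ge1/6$ by (a), so $x_n\not\to0$.

(2): Since $G_j\to0$, the closed convex hull of $\{G_j\}_{j\ge1}$ is
$$\Big\{\sum_j\alpha_jG_j\ \Big|\ \alpha_j\ge0,\ \sum_j\alpha_j\le1\Big\},$$
and $g$ is its support function. Let $p=Tx$. Since $x-p\in\partial g(p)$, we can write $x-p=\sum\alpha_jG_j$ with $\sum\alpha_j\langle G_j\mid p\rangle=g(p)\ge0$. Thus $\alpha_j>0$ implies $\langle G_j\mid p\rangle=g(p)\ge0$.

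Write $x^i:=\langle v_i\mid x\rangle$, $\eta_j:=\alpha_j/\Delta_j$, and $\eta_0:=0$. Then
$$p^i=x^i+\rho_i^2(\eta_i-\eta_{i+1}),\qquad\eta_j>0\ \Rightarrow\ p^{j-1}\ge p^j.$$
If instead $\eta_j=0$, then $p^{j-1}\ge x^{j-1}$ and $p^j\le x^j$. Consequently, for all $j\ge1$ and $k\ge0$,
$$x^{j-1}\ge x^j\ \Rightarrow\ p^{j-1}\ge p^j,\qquad\text{and}\qquad\sum_{i\le k}\frac{p^i}{\rho_i^2}\le\sum_{i\le k}\frac{x^i}{\rho_i^2}.\tag{6.5}$$

Suppose that $a^i=0$ for $i\ge N$, and let $p$ be any point of the orbit $(T^na)$. Since $T0=0$, we have $\|p\|\le\|a\|$. By (6.5), $(p^i)_{i\ge N}$ decreases. It tends to $0$, so it is nonnegative. For $k\ge N$, (6.5) then gives
$$0\le\frac{k-N+1}4\,p^k\le\sum_{i=N}^k\frac{p^i}{\rho_i^2}\le\sum_{i<N}\frac{a^i-p^i}{\rho_i^2}\le4N\|a\|.$$
The orbit is thus bounded and has uniformly small tails, so it is relatively compact. Being Fejér monotone with $T^na-T^{n+1}a\to0$, it converges strongly. Finally, the points with a Cauchy orbit form a closed set, because $T$ is nonexpansive, and finitely supported points are dense. ∎

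**Corollary 6.2.** *For a sequence satisfying (A4), the following are equivalent. Here "problem" means data $(\mathcal H,f,g,\gamma)$ satisfying (A1)–(A3) with $\operatorname{Argmin}h\ne\varnothing$.*

1. *$\kappa<1$.*
2. *On every problem, every FISTA sequence satisfies $\sum\tau_n(h(x_n)-\min h)<+\infty$.*
3. *On every problem, every FISTA sequence satisfies (1.1).*
4. *On every problem where ISTA converges strongly from all starting points, so does FISTA.*

*Proof.* (1)⇒(2): Theorem 5.5. (2)⇒(3): Proposition 5.4. (3)⇒(4): Use the Cauchy argument from Theorem 5.6. (4)⇒(1): Theorem 6.1. ∎

For the original FISTA, even the symmetry criterion of Example 5.7(1) fails.

**Theorem 6.3.** *Let $(\tau_n)$ be the Beck–Teboulle sequence. There is a continuous norm $g$ on $\ell^2$ such that FISTA, with $f=0$, $\gamma=1$, and $x_0=\mathbf e_0$, does not converge strongly. On the same problem, FISTA converges strongly for all starting points and all parameters with $\kappa<1$.*

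*Proof.* The last assertion follows from Example 5.7(1). For the first, note that $s_n=\tau_n^2$, so (6.1) gives $X_n:=s_nx_n=\sum_{k=1}^n\tau_ku_k$.

For large $L$, set $n_j:=\min\{n\ge0\mid s_n\ge L((5/4)^j-1)\}$. The threshold is exceeded by at most $\tau_{n_j}=O(\sqrt{L(5/4)^j})$. Put
$$r_j:=\frac{\Delta_{j+1}}{\Delta_j},\qquad\varepsilon_j:=\sum_{k\in\mathcal N_j}\frac{\tau_k^2}{\Delta_j^2}\le\frac{\tau_{n_j}}{\Delta_j}.$$
As $L\to\infty$, we have $r_j\to5/4$ uniformly in $j$, and $\sum_j\varepsilon_j\to0$. For large $L$, also $\Delta_j\ge s_{n_j}/6$ for all $j$.

For $n\in\mathcal N_j$, let $b_n:=\sum_{k\in\mathcal N_j,\,k\le n}\theta_k\tau_k/\Delta_j$. Then $\bar b_j:=b_{n_j}=(1+\varepsilon_j)/2$. Moreover, $b_n\le\theta_n\bar b_j$, because $b_n/\theta_n$ is a running weighted mean of increasing numbers. With $Y_j:=X_{n_j}$, we have
$$\begin{aligned}X_n&=Y_{j-1}+\Delta_j\big((\theta_n-b_n)v_{j-1}+b_nv_j\big)\\&=(1-\theta_n)Y_{j-1}+\theta_nY_j+\Delta_j^2(\theta_n\bar b_j-b_n)G_j.\end{aligned}\tag{6.6}$$

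Set $m_j:=\langle G_{j+1}\mid Y_j\rangle$, so that $m_0=0$ and $m_j=\rho_j^2\bar b_j/r_j$ for $j\ge1$. Define $\rho_j>0$ recursively by requiring $\langle G_j\mid Y_j\rangle=m_j$, that is,
$$m_{j-1}+\rho_{j-1}^2(1-\bar b_j)-\rho_j^2\bar b_j=\rho_j^2\bar b_j/r_j.$$
Then $H_j:=2m_j+\rho_j^2$ satisfies $H_0=1$ and $H_j=H_{j-1}-\varepsilon_j(\rho_{j-1}^2+\rho_j^2)$. Hence $\rho_j\le1$ and $1-2\sum_i\varepsilon_i\le H_j\le1$. As $L\to\infty$, we therefore have, uniformly in $j\ge1$ and $1\le i<j$,
$$\rho_j^2\to\tfrac59,\qquad m_j\to\tfrac29,\qquad\langle G_i\mid Y_j\rangle=m_i-\rho_i^2r_i(1-\bar b_{i+1})\to-\tfrac18.$$
Fix $L$ so large that, for these indices, $\rho_j\ge1/2$, $m_j\ge1/5$, and $\langle G_i\mid Y_j\rangle\in[-1/5,0]$. Then $\langle G_i\mid Y_k\rangle\le m_k$ for all $i\ge1$ and $k\ge0$.

Define $g:=\sup_{i\ge1}|\langle G_i\mid\cdot\rangle|$, a continuous seminorm. If $g(x)=0$, then $(\langle v_i\mid x\rangle)_{i\ge0}$ is constant and tends to $0$, so $x=0$. Thus $g$ is a norm.

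Let $n\in\mathcal N_j$ and $P:=(1-\theta_n)m_{j-1}+\theta_nm_j\ge0$. Since $\langle G_i\mid G_j\rangle\le0$ for $i\ne j$, (6.6) yields
$$(\forall i\ne j)\qquad\langle G_i\mid X_n\rangle\le P\le\langle G_j\mid X_n\rangle.$$
If $i>j$, then $\langle G_i\mid X_n\rangle\ge0$. If $i<j$, then $j\ge2$ and $\langle G_i\mid u_k\rangle\le0$ on $\mathcal N_j$, so
$$\langle G_i\mid X_n\rangle\ge\langle G_i\mid Y_j\rangle\ge-1/5\ge-P.$$
Therefore $g(x_n)=\langle G_j\mid x_n\rangle$, and (6.2) holds. Finally, $x_n\rightharpoonup0$, while $\langle x_{n_j}\mid\mathbf e_j\rangle=\rho_j\bar b_j\Delta_j/s_{n_j}\ge1/24$. ∎

**Remark 6.4.** Let $\tilde f$ be the Moreau envelope of $g$. Then $\nabla\tilde f$ is $1$-Lipschitz and $\operatorname{Prox}_g=\operatorname{Id}-\nabla\tilde f$ [7, Proposition 12.30]. The pair $(\tilde f,0)$ thus has the same operator $T$ as $(0,g)$. Both counterexamples therefore also apply to Nesterov's accelerated gradient method for a smooth objective, which is even in the case of Theorem 6.3.

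## 7 Open problems

- **P1** If $\kappa=1$ and FISTA converges strongly from every starting point, must ISTA do so?
- **P2** Does Theorem 5.6 hold for the monotone variant MFISTA studied in [6]?
- **P3** Which sequences with $\kappa=1$ give strong convergence for every even $h$?

## Appendix A

*Proof of Lemma 2.2.* We have $y-\gamma\nabla f(y)-x\in\gamma\partial g(x)$, so $\xi\in\partial\varphi(x)$. Let $\psi:=\frac12\|\cdot\|^2-\gamma f$ and
$$\mathcal D(p,p'):=\psi(p)-\psi(p')-\langle\nabla\psi(p')\mid p-p'\rangle.$$
The descent lemma and the convexity of $f$ give $0\le\mathcal D(p,p')\le\frac12\|p-p'\|^2$. Since $\xi=\nabla\psi(y)-\nabla\psi(x)$,
$$0\le\mathcal D(x+\xi,y)=\mathcal D(x,y)-\|\xi\|^2+\mathcal D(x+\xi,x)\le\mathcal D(x,y)-\tfrac12\|\xi\|^2.$$
Adding the subgradient inequalities for $\gamma g$ at $x$ and for $\gamma f$ at $y$, we get
$$\begin{aligned}\varphi(q)-\varphi(x)&\ge\langle y-x\mid q-x\rangle-\tfrac12\|x-y\|^2+\mathcal D(x,y)\\&=\tfrac12\|x-q\|^2-\tfrac12\|y-q\|^2+\mathcal D(x,y).\end{aligned}$$
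The two estimates together prove the lemma. ∎

## Appendix B

*Proof of Lemma 4.1.* (1): By (A4), $\tau_{n+1}-\tau_n\le\tau_{n+1}/(\tau_{n+1}+\tau_n)<1$. The other claims follow from this.

(2): This is the inequality $D_n\ge0$, combined with $s_n\to+\infty$.

(3): We have $0<d_1\le D_n\le s_n$ and $\liminf D_n/s_n=1-\kappa$.

(4): The sequence $M_n:=2t_n-s_n$ satisfies $M_0=0$ and
$$M_n=\Big(1-\frac1{\tau_n}\Big)M_{n-1}+\frac1{\tau_n}\big(D_n+\tau_n-\tau_1^2\big).$$
Since $(D_n+\tau_n)$ is nonnegative and increasing, both bounds follow by induction. ∎
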